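# A Short Proof of Strong Duality and Curved-Search Convergence for Entropy Maximization with Quadratic Cost

Claude

*Autonomous unpublished manuscript*

*Fang and Tsao showed that a linearly-constrained entropy maximization problem with quadratic cost can be solved by a curved search on an unconstrained dual. We give a short, self-contained proof of their result. When a strictly positive feasible solution exists, one inequality yields strong duality and both optimal solutions. When the constraint matrix also has full row-rank, global convergence follows from the observation that the search curve crosses the segment joining a damped Newton point to a steepest descent point. This holds for all positive search parameters $\alpha_k,\beta_k$. The rate is quadratic if $\alpha_k/\beta_k^2$ is bounded, and an example shows that the original rate statement needs some such restriction.*

Entropy models of trip distribution can account for congestion through a quadratic cost term. This led Fang and Tsao [6] to the following model.

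Program $P_\mu$:

$$\text{Minimize}\quad f(x)\equiv\sum_{j=1}^n f_j(x_j),\qquad f_j(x_j)\equiv\mu x_j\ln x_j+c_jx_j+\tfrac12 d_jx_j^2,$$

$$\text{subject to:}\quad Ax=b,\quad x\ge 0.$$

Here $\mu>0$, $d_j\ge0$, $c\in R^n$, $b\in R^m$, $A$ is an $m\times n$ matrix, and $0\ln0=0$. A feasible solution is *interior* if all its components are positive. The case $d_j\equiv0$ includes the classical gravity model.

The main result of [6] consists of its Theorems 4–6. Given an interior feasible solution, an unconstrained dual attains the primal optimal value and determines the primal solution. If $A$ also has full row-rank, the curved-search method of Ben-Tal, Melman and Zowe [2] solves this dual from any starting point, at a quadratic rate. The proof in [6] first establishes primal existence. It then quotes the Lagrangian strong duality theorem, a theorem on level sets of convex functions, and Theorems 3.1 and 4.4 of [2]. The same algorithm was applied to cross-entropy minimization in [5].

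Elementary treatments of parts of this result are known. For pure entropy, the existence of multipliers goes back to Birch [3] and to Horn and Jackson [7]. One can minimize a coercive function over a subspace, or show that the primal minimizer is positive and apply the Lagrange rule, as in [1]. Shea and Schmidt [9, Proposition 2] give a short proof of the quadratic rate for methods that decrease a smooth, strongly convex function at least as much as Newton's method. The curved search need not pass through the Newton point, so their result does not apply directly. Donnini, Lapucci and Mansueto [4, Proposition 2] prove global convergence of Armijo-type curve searches without convexity. They apply the mean value theorem along the curves and extract a limiting curve, which requires uniform bounds on the data defining the curves.

In this paper, we prove all three theorems using only calculus, convexity and compactness. The main simplification is Lemma 2, which we have not seen elsewhere. It compares a curved step with two straight steps that do not involve the search parameters, so global convergence needs no estimate of derivatives or step-lengths along the curve. The duality argument is a compact arrangement of classical ideas, namely the Fenchel–Young inequality [8] and the usual bound on multipliers from an interior point. It also supplies the compactness that the algorithm needs.

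One qualification is necessary. Theorem 6 of [6] places no explicit restriction on the positive parameters $\alpha_k,\beta_k$, and read literally it is false. We prove an error bound valid for all positive parameters. It gives the quadratic rate whenever $\alpha_k/\beta_k^2$ is bounded, which covers every constant choice, including the choice $\alpha_k=\beta_k=1$ used in [6]. We know [2] only through the account in [6], and it may impose a condition of this kind.

Section 1 proves strong duality, and Section 2 proves the convergence theorems. Section 3 gives the counterexample for unrestricted parameters. Section 4 checks the hypotheses for trip distribution, and Section 5 concludes.

## 1. STRONG DUALITY FROM ONE INEQUALITY

Let $a_j$ be the $j$-th column of $A$, and let $|\cdot|$ be the Euclidean norm. The derivative $f_j'$ maps $(0,\infty)$ onto $R$ and $f_j''>0$, so $f_j'$ has a smooth ($C^\infty$) inverse. Hence the *conversion formula*

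$$f_j'(h_j)\equiv\mu\ln h_j+d_jh_j+c_j+\mu=a_j^Tw,\qquad j=1,\dots,n,\tag{1}$$

defines a smooth positive function $h=h(w)$ on $R^m$. The dual program of [6] is

Program $D_\mu$:

$$\max_{w\in R^m}\ d_\mu(w)\equiv b^Tw-\sum_{j=1}^n\Big(\mu h_j(w)+\tfrac12d_jh_j(w)^2\Big).$$

We work with $F\equiv-d_\mu$, its gradient $g$, and its Hessian $H$.

**LEMMA 1.** *For all $w\in R^m$ and $x\ge0$,*

$$F(w)\ge w^T(Ax-b)-f(x),\quad\text{with equality if and only if }x=h(w).\tag{2}$$

*Moreover,*

$$g(w)=Ah(w)-b,\qquad H(w)=\sum_{j=1}^n\frac{h_j}{\mu+d_jh_j}\,a_ja_j^T.\tag{3}$$

*Proof.* By (1), the function $(a_j^Tw)x_j-f_j(x_j)$ increases strictly on $[0,h_j]$ and decreases strictly afterwards. Its maximum is $h_jf_j'(h_j)-f_j(h_j)=\mu h_j+\frac12d_jh_j^2$. Summing over $j$ gives (2). Differentiating (1) gives $(\mu+d_jh_j)\nabla h_j=h_ja_j$, and both formulas in (3) follow. □

By (3), $F$ is convex, and $H$ is positive definite everywhere if $A$ has full row-rank.

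**THEOREM 1.** (*Strong Duality; Theorem 4 of* [6]) *Suppose that $P_\mu$ has an interior feasible solution. Then $D_\mu$ attains its maximum. For every maximizer $w^*$, the point $x^*=h(w^*)$ is the unique optimal solution of $P_\mu$, and $f(x^*)=d_\mu(w^*)$. If $A$ also has full row-rank, then $w^*$ is unique and $F(w)\to\infty$ as $|w|\to\infty$.*

*Proof.* Let $\bar x>0$ be feasible, and let $M$ be the maximum of $f$ on the box $0\le x\le2\bar x$. Put $s=A^Tw$. Since $w^T(Ax-b)=s^T(x-\bar x)$, the choice $x_j=\bar x_j(1+\operatorname{sgn}s_j)$ in (2) gives

$$F(w)\ge\sum_{j=1}^n\bar x_j|s_j|-M.\tag{4}$$

By (1) and $b^Tw=\bar x^Ts$, $F$ is a continuous function of $s$ alone, and $s$ ranges over a subspace. So (4) shows that $F$ attains its minimum.

At any minimizer $w^*$ we have $g(w^*)=0$, which says that $h(w^*)$ is feasible. For feasible $x$, (2) reads $f(x)\ge d_\mu(w^*)$, with equality exactly at $x=h(w^*)$. This proves the assertions about $x^*$.

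If $A^T$ is injective, then $A^Tw^*=\nabla f(x^*)$ determines $w^*$, and (4) gives the growth of $F$. □

## 2. GLOBAL AND QUADRATIC CONVERGENCE OF THE CURVED SEARCH

Throughout this section, $P_\mu$ has an interior feasible solution and $A$ has full row-rank. Write $N(w)\equiv H(w)^{-1}g(w)$, $g_k\equiv g(w_k)$ and $N_k\equiv N(w_k)$. The method of [2], as used in [6], is as follows.

*Step 1:* Choose any $w_0\in R^m$ and $\varepsilon\ge0$, and set $k=0$.

*Step 2:* If $|g_k|\le\varepsilon$, stop and return $h(w_k)$.

*Step 3:* Choose $\alpha_k,\beta_k\ge0$, not both zero, and form the curve

$$q_k(t)=w_k-\beta_k\theta_kt\,N_k-\tfrac12\alpha_k|g_k|t^2\,g_k,\qquad\theta_k\equiv\frac{|g_k|^2}{g_k^TN_k}>0.\tag{5}$$

Let $w_{k+1}$ minimize $F$ along $\{q_k(t):t>0\}$. Increase $k$ by one and return to Step 2.

Each convergence proof compares $w_{k+1}$ with a single point of this curve. For $\tau>0$, define the continuous function

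$$\Phi_\tau(w)\equiv\max\{F(w-\tau N(w)),\ F(w-\tau g(w))\}.$$

If $g(w)\ne0$, both $-N(w)$ and $-g(w)$ are descent directions, so

$$\Phi_\tau(w)<F(w)\quad\text{for all sufficiently small }\tau>0.\tag{6}$$

**LEMMA 2.** (*Crossing Lemma*) *If $g_k\ne0$, the minimum in Step 3 is attained, and*

$$F(w_{k+1})\le\Phi_\tau(w_k)\quad\text{for every }\tau>0.\tag{7}$$

*Proof.* Write (5) as $q_k(t)=w_k-\xi(t)N_k-\eta(t)g_k$. The coefficients $\xi,\eta$ are nonnegative, and their sum increases continuously from $0$ to $\infty$. Choose $t>0$ with $\xi+\eta=\tau$. Then

$$q_k(t)=\frac{\xi}{\tau}\,(w_k-\tau N_k)+\frac{\eta}{\tau}\,(w_k-\tau g_k),$$

and convexity gives $F(q_k(t))\le\Phi_\tau(w_k)$.

It remains to check attainment. As $t\to\infty$, we have $g_k^T(w_k-q_k(t))\to\infty$, so $F(q_k(t))\to\infty$ by Theorem 1. Thus a minimum over $t\ge0$ exists. By (6) and the inequality just proved, it does not occur at $t=0$. □

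**THEOREM 2.** (*Global Convergence; Theorem 5 of* [6]) *Suppose that $P_\mu$ has an interior feasible solution and $A$ has full row-rank. For any $w_0$ and any parameters allowed in Step 3, each step strictly increases $d_\mu$. The method either stops or generates an infinite sequence in the compact set $L_0\equiv\{w:d_\mu(w)\ge d_\mu(w_0)\}$ that converges to $w^*$.*

*Proof.* By (6) and (7), $F(w_{k+1})<F(w_k)$. The iterates therefore lie in $L_0$, which is compact by Theorem 1. If the sequence is infinite, let $w^c$ be any cluster point. For all $k$ and $\tau>0$,

$$F(w^c)\le F(w_{k+1})\le\Phi_\tau(w_k).$$

Letting $w_k\to w^c$ along a subsequence gives $F(w^c)\le\Phi_\tau(w^c)$ for every $\tau>0$. By (6), $g(w^c)=0$, so $w^c=w^*$ by convexity. A bounded sequence with only one cluster point converges to it. □

In particular, the method always stops if $\varepsilon>0$. If $\varepsilon=0$, it can stop only at $w^*$. The passage to a cluster point above is the standard one for descent methods (Zangwill [10]).

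**THEOREM 3.** (*Quadratic Rate; cf. Theorem 6 of* [6]) *Under the assumptions of Theorem 2, there is a constant $C$, depending only on $P_\mu$ and $w_0$, such that every step with $\beta_k>0$ satisfies*

$$|w_{k+1}-w^*|\le C\Big(1+\frac{\alpha_k}{\beta_k^2}\Big)|w_k-w^*|^2.\tag{8}$$

*Hence the convergence is quadratic if all $\beta_k>0$ and $\alpha_k/\beta_k^2$ is bounded.*

*Proof.* Let $B$ be a closed ball centered at $w^*$ that contains $L_0$. Since $H$ is smooth and positive definite, on $B$ its eigenvalues lie in some interval $[\lambda,\Lambda]$ with $\lambda>0$, and it has a Lipschitz constant $\kappa$.

Put $e=w_k-w^*$. From $g_k=\int_0^1H(w^*+\sigma e)\,e\,d\sigma$ we obtain

$$|g_k|\le\Lambda|e|,\qquad|e-N_k|\le\frac{1}{\lambda}\,|H(w_k)e-g_k|\le\frac{\kappa}{2\lambda}|e|^2.$$

Take the point of the curve that contains one full Newton step,

$$y\equiv q_k\Big(\frac1{\beta_k\theta_k}\Big)=w_k-N_k-\frac{\alpha_k|g_k|}{2\beta_k^2\theta_k^2}\,g_k.$$

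Since $\theta_k\ge\lambda$,

$$|y-w^*|\le\Big(\frac{\kappa}{2\lambda}+\frac{\Lambda^2}{2\lambda^2}\,\frac{\alpha_k}{\beta_k^2}\Big)|e|^2.\tag{9}$$

If $y\in B$, then Taylor's formula at $w^*$ and the minimality of $w_{k+1}$ give

$$\tfrac\lambda2|w_{k+1}-w^*|^2\le F(w_{k+1})-F(w^*)\le F(y)-F(w^*)\le\tfrac\Lambda2|y-w^*|^2.\tag{10}$$

If $y\notin B$, then $|w_{k+1}-w^*|\le|y-w^*|$ because $w_{k+1}\in B$. In both cases $|w_{k+1}-w^*|\le\sqrt{\Lambda/\lambda}\,|y-w^*|$, and (8) follows from (9). □

The comparison (10) is that of Shea and Schmidt [9], with $y$ in place of the Newton point. This completes the proof of the main result.

## 3. AN EXAMPLE WITHOUT QUADRATIC CONVERGENCE

This section is not needed for Theorems 1–3. It shows that the parameter condition in Theorem 3 cannot simply be dropped, using the familiar zigzagging of steepest descent.

Take $m=n=2$, $A=I$, $b=(1,2)^T$, $\mu=1$, $c=(-1,-1)^T$ and $d_1=d_2=0$. The assumptions of Theorem 2 hold, and

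$$F(u,v)=e^u+e^v-u-2v,\qquad w^*=(0,\ln2)^T,\qquad H(w^*)=\operatorname{diag}(1,2).$$

**PROPOSITION 1.** *For this program, with $\varepsilon=0$ and $\alpha_k\equiv1$, there are $w_0\neq w^*$ and positive numbers $\beta_k$ such that the method never stops and $|w_{k+1}-w^*|\ge(\sin10^\circ)|w_k-w^*|$ for all $k$.*

*Proof.* Let $U$ be the open set of nonzero vectors making an angle of less than $1^\circ$ with one of the two diagonal lines. It is invariant under quarter turns. If $p\in U$, then $H(w^*)^{-1}p$ makes an angle between $25^\circ$ and $28^\circ$ with the first axis. It therefore makes an angle of more than $16^\circ$ with every line spanned by a vector of $U$.

Since $w-w^*=H(w^*)^{-1}g(w)+O(|w-w^*|^2)$, for all $w$ in some neighborhood $V$ of $w^*$ we have

$$g(w)\in U\ \text{ and }\ w'-w\in U\quad\Longrightarrow\quad|w'-w^*|\ge(\sin10^\circ)|w-w^*|.\tag{11}$$

Choose $w_0$ with $g_0\in U$, so close to $w^*$ that $L_0\subset V$.

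Suppose that $g_k\in U$, and let $w'$ be the unique minimizer of $F$ on the steepest descent ray from $w_k$. Then $w'-w_k\in U$, so $w'\ne w^*$ by (11). Thus $g(w')$ is nonzero and orthogonal to $g_k$, and so $g(w')\in U$.

Now let $\beta_k\downarrow0$. The minimizing values of $t$ in Step 3 remain bounded, because $\frac12t^2|g_k|^3\le g_k^T(w_k-q_k(t))$ and $q_k(t)\in L_0$. Any limit of these values minimizes $F$ along the curve with $\beta_k=0$, which is the steepest descent ray. Hence $w_{k+1}\to w'$. As $U$ is open, a sufficiently small $\beta_k>0$ gives $w_{k+1}-w_k\in U$ and $g_{k+1}\in U$. Induction and (11) complete the proof. □

## 4. APPLICATION TO TRIP DISTRIBUTION

Consider the constraints $\sum_jx_{ij}=O_i$ and $\sum_ix_{ij}=D_j$, where all $O_i,D_j$ are positive and $\sum_iO_i=\sum_jD_j=T$. The point $\bar x_{ij}=O_iD_j/T$ is an interior feasible solution.

Delete the last destination constraint, which is redundant. With multipliers $w=(u,v)$ and the last $v_j$ set to zero, $A^Tw$ has components $u_i+v_j$. These all vanish only if $w=0$, so $A$ has full row-rank. Theorems 1–3 therefore apply. At the optimum, (1) becomes

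$$x_{ij}=e^{-1}\,e^{u_i/\mu}\,e^{v_j/\mu}\,e^{-(c_{ij}+d_{ij}x_{ij})/\mu},$$

which is the self-deterrent gravity model of [6].

## 5. CONCLUSION

Given an interior feasible solution, inequality (2) yields the duality theorem. When $A$ also has full row-rank, two points on the search curve yield the convergence theory. The point whose Newton and gradient coefficients sum to $\tau$ gives global convergence for all parameter choices. The point whose Newton coefficient equals one gives the quadratic rate when $\alpha_k/\beta_k^2$ is bounded. The crossing argument relies on convexity and on exact minimization along the curve, so it does not replace analyses such as [4] that cover nonconvex objectives or inexact searches.
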